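# Sharp convergence rates of asynchronous iterations from delay statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies asynchronous iterations of block-maximum norm pseudo-contractions whose delays are constrained in distribution rather than at every instant. We first strengthen the rate theorem of Feyzmahdavian and Johansson. Its condition, imposed on every link at all large times, is needed only on average around cycles of the dependency graph, and may be violated at an explicit cost. We then turn bounds on the empirical tails of update ages and delays (integrated tails, for links that deliver out of order) into a convergence exponent, without any independence assumption. On strongly connected graphs this exponent is the best possible. Finally, for independent Pareto update intervals of finite mean and no communication delays, we determine the worst-case exponent on every connected undirected graph, up to a factor polylogarithmic in the number of nodes. On grids, it exceeds what epoch counting can certify by a power of the network size.**

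## I. INTRODUCTION

In an asynchronous fixed-point computation, each node updates one block of variables with whatever data have reached it. Long pauses and long delays are typically rare, and they affect few nodes at a time. A useful rate estimate should therefore account for how often they occur and where.

Convergence under asynchronism was established by Chazan and Miranker [1] for linear maps, and by Baudet [2] and Bertsekas and Tsitsiklis [3] for maximum norm contractions. Rate estimates have taken two main forms. The first counts *epochs*, the periods in which every node updates and all older data disappear [2], [4], [5]. The second uses a decay function that is compatible with the largest delay at each time. Feyzmahdavian and Johansson proved a general theorem of this kind in [6] and gave explicit constants in [7]; see also [8] for bounded delays. Both forms are governed at each time by the slowest part of the network. For other algorithms, guarantees are known in terms of average delays [7], delay quantiles [9] and link-dependent delays [10].

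We obtain such guarantees for block-maximum norm pseudo-contractions, together with lower bounds. Theorem 1 contains the main theorem of [6] and replaces the slowest link by a maximum cycle mean. Theorem 2, our central result, gives the exact worst-case exponent on a strongly connected graph under prescribed delay statistics. It covers geometric rates as well as slower ones. Theorems 3 and 4 show how much more can be guaranteed when delays are independent. In particular, on graphs of polynomial growth, a tail condition makes the asymptotic exponent independent of the number of nodes.

Section II describes the model and reduces the error analysis to a shortest path problem. Section III contains the deterministic results, Section IV treats large networks with independent delays, and Section V lists open questions.

### A. Notation and Preliminaries

We write $\mathbb N_0=\mathbb N\cup\{0\}$, $y_+=\max\{y,0\}$, and $\mathbf 1[\cdot]$ for an indicator. For $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{n_i}$, the block-maximum norm is $\max_i\|x_i\|_i/w_i$, where $w_i>0$.

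Each node $i\in V=\{1,\dots,m\}$ has a nonempty set $N_i\subseteq V$ of inputs. The *links* $E=\{(i,j):j\in N_i\}$ form a directed graph, possibly with loops. For $a\in\mathbb R_+^E$, the *maximum cycle mean* $\mu(a)$ is the largest average of $a$ over the links of a directed cycle.

Nodes and links are jointly called *channels*, and $\mathcal C=V\cup E$. A *circulation* is a vector $z\in\mathbb R_+^{\mathcal C}$ with
$$z_i=\sum_j z_{(i,j)}=\sum_j z_{(j,i)},\qquad i\in V.$$
Its size is $|z|=\sum_{i\in V}z_i$. Every circulation is a nonnegative combination of indicator vectors of cycles.

## II. ASYNCHRONOUS ITERATIONS AND THEIR CHAINS

We consider the iteration
$$x_i(t+1)=\begin{cases}f_i\big(x_1(\tau^i_1(t)),\dots,x_m(\tau^i_m(t))\big),&t\in T^i,\\ x_i(t),&t\notin T^i,\end{cases}\tag{1}$$
where $T^i\subseteq\mathbb N_0$ and $0\le\tau^i_j(t)\le t$. These sets and time stamps form the *schedule*. It is *totally asynchronous* if every $T^i$ is infinite and every $\tau^i_j(t)$ tends to infinity.

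**Assumption 1** *There are $x^\star$ and $c\in(0,1)$ such that, for all $x$ and $i$,*
$$\frac{\|f_i(x)-x_i^\star\|_i}{w_i}\le c\max_{j\in N_i}\frac{\|x_j-x_j^\star\|_j}{w_j}.$$

With $N_i=V$, this is the pseudo-contraction hypothesis of [6]. If $f$ is a pseudo-contraction and $f_i$ depends only on the blocks in $N_i$, the assumption follows by setting the other blocks equal to those of $x^\star$. We denote the errors by $\varepsilon_i(t)=\|x_i(t)-x_i^\star\|_i/w_i$ and $\varepsilon(t)=\max_i\varepsilon_i(t)$.

Each channel has a time stamp:
$$\sigma_j(t)=\max\{s\in T^j\cup\{-1\}:s<t\},\qquad \sigma_{(i,j)}(t)=\tau^i_j(t).$$
A channel $e$ is *ordered* if $\sigma_e$ is nondecreasing. Nodes are always ordered. A link is ordered if its receiver never replaces a value by an older one.

The main theorem of [6] can now be stated as follows. Suppose that the schedule is totally asynchronous, that $t-\sigma_j(t)\le\beta^j(t)\le t$ for large $t$, and that a positive function $\lambda$ decreasing to zero satisfies
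$$c\lim_{t\to\infty}\frac{\lambda\big(\tau^i_j(t)-\beta^j(\tau^i_j(t))\big)}{\lambda(t)}<1\quad\text{for all }i,j.\tag{2}$$
Then, for some constant $M$, we have $\varepsilon_i(t)\le M\lambda(\sigma_i(t))$ after the first update of node $i$.

To refine this, we trace a value back to the initial data. A *chain* of length $k$ from $(i,t)$ is a walk $i=i_0,i_1,\dots,i_k$ in the graph, with times
$$r_0=t,\qquad s_l=\sigma_{i_l}(r_l),\qquad r_{l+1}=\sigma_{(i_l,i_{l+1})}(s_l),$$
such that $s_l\ge0$ for $l<k$ and $s_k=-1$. The chain *spends* the interval $(s_l,r_l]$ on node $i_l$, and the possibly empty interval $(r_{l+1},s_l]$ on link $(i_l,i_{l+1})$. These intervals partition $(-1,t]$. Each has the form $(\sigma_e(q),q]$, where $e$ is its channel.

Let $d_i(t)$ be the least length of a chain from $(i,t)$, and let $d(t)=\min_i d_i(t)$. Then $d_i(t)=0$ if $\sigma_i(t)=-1$, and otherwise
$$d_i(t)=1+\min_{j\in N_i}d_j\big(\tau^i_j(\sigma_i(t))\big).\tag{3}$$

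**Lemma 1** *Under Assumption 1, $\varepsilon_i(t)\le c^{d_i(t)}\varepsilon(0)$ for every schedule and all $i,t$. Equality holds throughout for the scalar-block contraction*
$$f_i(x)=c\max_{j\in N_i}|x_j|,\qquad w_i=1,\qquad x(0)=(1,\dots,1).\tag{4}$$

*Proof:* If $\sigma_i(t)=-1$, then $x_i(t)=x_i(0)$. Otherwise,
$$\varepsilon_i(t)\le c\max_{j\in N_i}\varepsilon_j\big(\tau^i_j(\sigma_i(t))\big),$$
with equality for (4). The times on the right are smaller than $t$, so both claims follow from (3) by induction. ∎

Counting the contractions behind each value is a classical idea (compare [2], [11]), and we claim no novelty for Lemma 1. Our task is to determine how fast $d(t)$ grows.

## III. MAIN RESULTS

We measure time with a *clock*: a nondecreasing, unbounded function $\phi$ on $\{-1\}\cup\mathbb N_0$ with $\phi(-1)=0$. An interval $I=(p,q]$ has clock length $|I|=\phi(q)-\phi(p)$. A bound $c^{\kappa\phi(t)}$ is geometric if $\phi(t)=t+1$, and polynomial if $\phi(t)=\ln(t+2)$.

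The *lag intervals* of link $(i,j)$ are the intervals $(\sigma_j(\tau^i_j(s)),s]$ with $s\in T^i$. Given allowances $a\in\mathbb R_+^E$, define the *excess*
$$X(a,t)=\max\sum_l\big(|I_l|-a_{e_l}\big)_+ .$$
The maximum is over families of pairwise disjoint intervals $I_l\subseteq(-1,t]$, where $I_l$ is a lag interval of a link $e_l$.

**Theorem 1** *Let Assumption 1 hold. For any schedule, any clock, and any $a\in\mathbb R_+^E$ with $\mu(a)>0$,*
$$\varepsilon_i(t)\le c^{\,[\phi(s)-X(a,s)-C_a]/\mu(a)}\,\varepsilon(0),\qquad s=\sigma_i(t),\tag{5}$$
*where $C_a=(m-1)(\max_e a_e-\mu(a))$.*

*In particular, let $\phi(t)=\ln(\lambda(0)/\lambda(t))$ for $t\ge0$, with $\lambda$ positive and decreasing to zero. If $X(a,t)\le h\phi(t)+O(1)$ for some $h<1$, then, after the first update of node $i$,*
$$\varepsilon_i(t)\le M\lambda(\sigma_i(t))^{(1-h)\ln(1/c)/\mu(a)}\tag{6}$$
*for a constant $M$.*

*Proof:* Take a chain from $(i,t)$ of length $k=d_i(t)$. For $l<k$, the interval $(s_{l+1},s_l]$ is a lag interval of $e_l=(i_l,i_{l+1})$. These intervals partition $(-1,s]$, so
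$$\phi(s)\le\sum_{l<k}a_{e_l}+X(a,s).$$
Deleting cycles from the walk one at a time leaves a path with at most $m-1$ links. Hence $\sum_{l<k}a_{e_l}\le k\mu(a)+C_a$. Lemma 1 now gives (5), and (6) follows by substitution. ∎

Under the hypotheses of [6], all but finitely many lag intervals have clock length at most $\ln(1/c)$. Taking $a_e=\ln(1/c)$ and $h=0$ in (6) therefore recovers the main theorem of [6]. Nonconstant allowances can give strictly better rates.

**Example 1** Suppose that $t-\sigma_j(t)\le B_j$ and $t-\tau^i_j(t)\le D_{ij}$. With $\phi(t)=t+1$ and $a_{(i,j)}=B_j+D_{ij}$, the excess vanishes, and $\varepsilon(t)=O(c^{t/\mu(a)})$. The bounds in [6]–[8] have $\max B_j+\max D_{ij}$ in place of $\mu(a)$. Cycle means play the same role for timed event graphs [12]. In the four-user power control example of [6], there are no loops and $a_{(i,j)}=i+j$, so the rate improves from $c^{1/8}$ to $c^{1/7}$.

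Next, take a directed ring with bounded update intervals. Let one link have delay at most $\omega t$, with $0<\omega<1$, and let the others have none. Use $\phi(t)=\ln(t+2)$, allowance $\delta-\ln(1-\omega)$ on the slow link, and allowance $\delta>0$ elsewhere. The excess is bounded, so $\varepsilon(t)=O(t^{-\xi})$ for every
$$\xi<m\,\frac{\ln c}{\ln(1-\omega)}.$$
This threshold is $m$ times the exponent in [6], [7].

We now suppose that only the statistics of each channel are known. We consider two kinds of clocks, each with a set $\mathcal A$ of thresholds:

- the *uniform clock* $\phi(t)=t+1$, with $\mathcal A=\mathbb N_0$;
- *slow clocks*, for which $\phi(t)-\phi(t-1)\to0$, with $\mathcal A=(0,\infty)$.

The *age* of channel $e$ is $A_e(t)=\phi(t)-\phi(\sigma_e(t))$. Let $U\subseteq E$ be the set of links that may deliver out of order, and put
$$W_e(a,t)=\begin{cases}\sum_{s=0}^t\big(\phi(s)-\phi(s-1)\big)\,\mathbf 1[A_e(s)>a],&e\notin U,\\[2pt] \sum_{s=0}^t\big(A_e(s)-a\big)_+,&e\in U.\end{cases}$$
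Fix functions $F_e:\mathcal A\to[0,\infty]$. For the uniform clock we require $F_j(0)\ge1$ at every node, because node ages are at least one.

**Assumption 2** *All channels outside $U$ are ordered, and*
$$\limsup_{t\to\infty}\frac{W_e(a,t)}{\phi(t)}\le F_e(a),\qquad e\in\mathcal C,\ a\in\mathcal A.$$

For the uniform clock and $e\notin U$, this says that the age exceeds $a$ at most a fraction $F_e(a)$ of the time. Dependence between channels and across time is unrestricted.

Define the concave, nondecreasing functions
$$\Psi_e(y)=\inf_{a\in\mathcal A}\{ay+F_e(a)\},\qquad y\ge0,$$
and, with $\inf\emptyset=\infty$, the exponent
$$\kappa=\inf\Big\{|z| : z\text{ is a circulation and }\sum_{e\in\mathcal C}\Psi_e(z_e)\ge1\Big\}.\tag{7}$$

**Theorem 2** *Let the clock be uniform or slow.*

*a) Under Assumptions 1 and 2, for every $\kappa'<\kappa$,*
$$\varepsilon(t)\le c^{\kappa'\phi(t)}\varepsilon(0)\quad\text{for all large }t.$$

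*b) Suppose that the graph is strongly connected. For every $\kappa'>\kappa$, there is a totally asynchronous schedule satisfying Assumption 2 under which the contraction* (4) *has*
$$\varepsilon(t)\ge c^{\kappa'\phi(t)}\varepsilon(0)\quad\text{for infinitely many }t.$$

In (7), $z_e$ represents how often a chain uses channel $e$. The quantity $\Psi_e(z_e)$ bounds the share of time that the chain can then spend there.

*Proof:* *Part a).* Let a chain from time $t$ spend $I=(p,q]$ on a channel $e\notin U$. Since $e$ is ordered, every $s\in I$ has $\sigma_e(s)\le p$, and so $A_e(s)\ge\phi(s)-\phi(p)$. Let $s'$ be the last integer in $[p,q]$ with $\phi(s')-\phi(p)\le a$. The times in $(s',q]$ contribute $\phi(q)-\phi(s')\ge|I|-a$ to $W_e(a,t)$. If instead $e\in U$ and $I$ is nonempty, the single time $q$ contributes $(|I|-a)_+$.

Let $k_e$ be the number of times the chain uses $e$. Its intervals partition $(-1,t]$. Therefore, for any thresholds $a_e\in\mathcal A$,
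$$\phi(t)\le\sum_{e\in\mathcal C}\big(a_ek_e+W_e(a_e,t)\big).\tag{8}$$

By Lemma 1, it suffices to show that $\gamma=\liminf d(t)/\phi(t)$ is at least $\kappa$. We may assume $\gamma<\infty$. Choose times along which the lower limit is attained, and a chain of length $d(t)$ at each. Along a subsequence, $k_e/\phi(t)\to z_e$ for all $e$.

The number of visits of a walk to a node differs by at most one from its numbers of entries and of exits. Thus $z$ is a circulation, and $|z|=\gamma$. Dividing (8) by $\phi(t)$ and passing to the limit gives
$$1\le\sum_e\big(a_ez_e+F_e(a_e)\big).$$
Taking the infimum over each $a_e$ shows that $z$ is feasible in (7). Hence $\gamma\ge\kappa$.

*Part b).* If the clock is uniform and $\kappa'>1$, the synchronous schedule has the required properties. For the uniform clock we may therefore assume $\kappa'\le1$.

*Step 1: a periodic walk.* Choose a feasible $z$ with $|z|<\kappa'$ and write it as a combination of cycles. Increase the coefficient of every cycle of the graph slightly, to a positive rational number. This preserves feasibility and the inequality $|z|<\kappa'$. By strong connectivity, every $z_e$ is now positive.

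Choose $Q\in\mathbb N$ such that $Qz$ is integral. By Euler's theorem, some closed walk uses each channel $e$ exactly $Qz_e$ times. Traversing it backwards repeatedly gives a periodic list of channels
$$j_0,\ (j_1,j_0),\ j_1,\ (j_2,j_1),\ j_2,\ \dots\tag{9}$$

*Step 2: durations.* By feasibility, there are $\ell_e\ge0$ with
$$\sum_ez_e\ell_e=1,\qquad z_e\ell_e\le\Psi_e(z_e).$$
For the uniform clock we can also arrange $\ell_j\ge1$ at every node, because $\sum_jz_j<1$ and $\Psi_j(z_j)\ge\min\{1,z_j\}=z_j$. The definition of $\Psi_e$ gives
$$z_e(\ell_e-a)_+\le F_e(a),\qquad a\in\mathcal A.\tag{10}$$

Starting at $-1$, assign consecutive intervals with integer endpoints to the entries of (9). For the uniform clock, the $n$th interval of channel $e$ has length $\lfloor n\ell_e\rfloor-\lfloor(n-1)\ell_e\rfloor$. For a slow clock, take the shortest interval of clock length at least $\ell_e$, required to be nonempty if $e$ is a node. Its clock length is $\ell_e+o(1)$. In both cases all node intervals are nonempty.

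*Step 3: the schedule.* Node $j$ updates at every time except those $s$ with $p<s<q$ for one of its intervals $(p,q]$. On each interval $(p,q]$ of a link $e\notin U$, set $\sigma_e(s)=p$ for all $s\in(p,q]$. For $e\in U$, set only $\sigma_e(q)=p$. All remaining delays are zero.

This schedule is totally asynchronous, and the channels outside $U$ are ordered. Moreover,
$$\sigma_e(q)=p\quad\text{for every interval }(p,q]\text{ of }e.\tag{11}$$
For an empty link interval, (11) holds because its endpoint belongs to the preceding node interval, where link delays are zero.

*Step 4: the statistics.* For a node, the uniform clock and $a=0$, Assumption 2 follows from $F_j(0)\ge1$. In all other cases, the times outside the intervals of $e$ contribute $O(1)$ to $W_e(a,t)$, since the age there is $0$ or $\phi(s)-\phi(s-1)$.

For a slow clock, each interval of $e$ contributes $(\ell_e-a)_++o(1)$. For the uniform clock, an interval of length $L$ contributes $(L-a)_+$. These lengths lie in $\{\lfloor\ell_e\rfloor,\lceil\ell_e\rceil\}$ and have limiting mean $\ell_e$. Since $a$ is an integer, the limiting mean contribution is again $(\ell_e-a)_+$.

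Consequently, at the end $t$ of the $n$th period,
$$\phi(t)=nQ+o(n),\qquad W_e(a,t)=nQz_e(\ell_e-a)_++o(n).$$
Both quantities are nondecreasing in $t$, so (10) yields Assumption 2.

Finally, let $t$ be the right endpoint of the interval assigned to $j_k$, where $k=nQ|z|$. By (11), the walk $j_k,\dots,j_0$ is a chain from $(j_k,t)$. Thus
$$d(t)\le k=(|z|+o(1))\phi(t)\le\kappa'\phi(t)$$
for large $n$. The equality case of Lemma 1 completes the proof. ∎

Formula (7) gives a simple criterion:
$$\kappa>0\iff\sum_e\inf_aF_e(a)<1.$$
Indeed, if the sum is at least one, then $z=0$ is feasible. Otherwise, choose thresholds with $\sum_eF_e(a_e)<1$. Every feasible $z$ satisfies $\sum_ea_ez_e\ge1-\sum_eF_e(a_e)$, which bounds $|z|$ away from zero.

In particular, *if all links are ordered and the empirical distribution of each $t-\sigma_e(t)$ converges to a probability distribution, then convergence is geometric*. Neither a delay bound nor a moment condition is needed. Ordering cannot be dropped from this statement: a link that returns the initial value at a sparse infinite set of update times prevents convergence for (4).

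**Example 2** Take a regular undirected graph, the uniform clock, $F_e=0$ on links, and a common tail bound $F$ at the nodes. By concavity, it is optimal in (7) to give all nodes the same flow. Feasibility then means $a|z|+mF(a)\ge1$ for all $a$. Hence
$$\kappa=\sup_{a\in\mathbb N}\frac{(1-mF(a))_+}{a}.$$
If $F(a)=a^{1-\alpha}$ for $a\ge1$, with $\alpha>1$, then $\kappa$ has order $m^{-1/(\alpha-1)}$.

The same chain argument gives a finite-time bound in terms of averages.

**Corollary 1** *Let Assumption 1 hold and let all links be ordered. Let $\bar B$ and $\bar D$ be the averages over $s=0,\dots,t$ of $\max_{j\in V}(s-\sigma_j(s))$ and $\max_{e\in E}(s-\sigma_e(s))$, respectively. Then*
$$\varepsilon(t)\le c^{\frac{t+1}{2(\sqrt{\bar B}+\sqrt{\bar D})^2}-1}\,\varepsilon(0).$$

*Proof:* Use the uniform clock and a chain of length $k=d(t)$. On one of its intervals, of length $L$, the successive ages of the corresponding channel are at least $1,\dots,L$. They therefore sum to at least $L^2/2$. Hence the squared lengths sum to at most $2(t+1)\bar B$ over node intervals, and to at most $2(t+1)\bar D$ over link intervals. The Cauchy–Schwarz inequality gives
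$$t+1\le\sqrt{2(k+1)(t+1)}\,\big(\sqrt{\bar B}+\sqrt{\bar D}\big).$$
Now apply Lemma 1. ∎

One may ask whether relaxation or momentum can improve the worst case. Consider *span methods*, which start from $x(0)=0$. Let $S_i(t)$ be the span of the vectors that node $i$ has computed before time $t$. At $s\in T^i$, the node computes one vector $f_i(y)$ with $y_j\in S_j(\tau^i_j(s))$ for all $j$. Its estimate $x_i(t)$ may be any element of $S_i(t)$. The next result adapts the coordinate-by-coordinate lower bound construction used for first-order methods [13].

**Proposition 1** *Fix a schedule with ordered links, a node $i$ and a time $t$. There is an affine contraction satisfying Assumption 1, with blocks of dimension $d_i(t)+1$, for which every span method has $\varepsilon_i(t)\ge c^{d_i(t)}\varepsilon(0)>0$.*

*Proof:* Take a chain from $(i,t)$ of length $k=d_i(t)$. Give each block the coordinates $0,\dots,k$, the maximum norm and weight one. Let coordinate $k$ of $f_{i_k}(x)$ equal $1$. For $l<k$, let coordinate $l$ of $f_{i_l}(x)$ equal $c$ times coordinate $l+1$ of $x_{i_{l+1}}$. Set all other coordinates to zero. Then Assumption 1 holds, coordinate $l$ of $x^\star_{i_l}$ is $c^{k-l}$, and $\varepsilon(0)=1$.

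We claim that coordinate $l$ vanishes on $S_{i_l}(r_l)$. For $l=k$, this space is $\{0\}$. For $l<k$, each update of $i_l$ before $r_l$ occurs no later than $s_l$. Since the links are ordered, its input from $i_{l+1}$ belongs to $S_{i_{l+1}}(r_{l+1})$. The claim follows by downward induction. The case $l=0$ gives $\varepsilon_i(t)\ge c^k$. ∎

## IV. LARGE NETWORKS WITH INDEPENDENT DELAYS

The schedules in Theorem 2b) place successive pauses on adjacent channels. When pauses are independent, a chain must usually travel between them, and each step costs it a factor $c$. We now quantify this effect.

**Assumption 3** *There is a set $\mathcal R$ with $V\subseteq\mathcal R\subseteq\mathcal C$ such that links outside $\mathcal R$ have no delay. There are independent copies $G_{e,s}$, for $e\in\mathcal R$ and $s\ge-1$, of an $\mathbb N$-valued random variable $G$ with finite mean. Each $e\in\mathcal R$ has one of two fixed types:*

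*a) $t-\sigma_e(t)\le G_{e,\sigma_e(t)}$ for all $t$;*

*b) $t-\sigma_e(t)\le G_{e,t}$ for all $t$.*

Type a) includes a node that waits $G_{e,s}$ steps after an update at time $s$, so that its updates form a renewal process. Type b) includes independent, identically distributed link delays.

Locate each link $(i,j)$ at node $i$, and let $\operatorname{dist}$ denote directed graph distance between locations. We describe the geometry by constants $K,\nu>0$ such that
$$\#\{e\in\mathcal R:\operatorname{dist}(i,e)\le r\}\le K(r+1)^\nu,\qquad i\in V,\ r\ge0.\tag{12}$$

**Theorem 3** *Let Assumptions 1 and 3 and the growth bound* (12) *hold. Choose $L\in\mathbb N$ with $|\mathcal R|\,\mathbb E\big[G\,\mathbf 1[G>L]\big]\le1/2$, and put*
$$J=\sum_{y=0}^{L-1}\mathbb P(G>y)^{1/(\nu+1)},\qquad \gamma=\big(C_\nu KJ^{\nu+1}\big)^{-1/\nu},$$
*where $C_\nu$ is a suitable constant depending only on $\nu$. Almost surely, for all large $t$, we have $d(t)\ge\gamma t$, and hence $\varepsilon(t)\le c^{\gamma t}\varepsilon(0)$.*

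If $\sum_{y\ge0}\mathbb P(G>y)^{1/(\nu+1)}<\infty$, then $\gamma$ is bounded below independently of $m$, for fixed $K$ and $\nu$. This tail condition, and the decomposition into levels used below, come from Martin's work on greedy lattice animals [14]. Related dimension thresholds govern the throughput of fork-join networks with blocking [15], in which nodes wait for one another.

*Proof:* Set
$$C_0=\int_0^\infty\exp(-u)(u+3)^\nu\,du,\qquad C_\nu=36\cdot4^{\nu+1}C_0.$$
For $0\le y<L$, let $q_y=\mathbb P(G>y)$ and $\eta_y=(36C_0Kq_y\gamma^\nu)^{1/(\nu+1)}$. Then $\sum_y\eta_y=1/4$.

Write $n=t+1$, and call a chain from time $t$ *short* if its length is at most $\gamma n$. Label each nonempty interval $(p,q]$ that a chain spends on $e$ by $(e,p)$ for type a), and by $(e,q)$ for type b). The labels of a chain are distinct, and their times are nonincreasing along it. An interval labelled $(e,s)$ has length at most $G_{e,s}$.

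*Claim.* For each $y<L$, almost surely for all large $t$, every short chain has at most $\eta_yn$ labels with $G_{e,s}>y$.

The claim is immediate if $q_y=0$. It is also immediate if $\eta_y>3\gamma$, because a short chain has at most $2\gamma n+1$ labels. Otherwise, put $\theta=\eta_y/\gamma\in(0,3]$ and $h=\lceil\eta_yn\rceil$. We count the possible subsequences of $h$ labels of a short chain. Since a chain has at most $n$ labels, we may assume $h\le n$.

For every node $i$, (12) gives
$$\sum_{e\in\mathcal R}\exp(-\theta\operatorname{dist}(i,e))\le\int_0^\infty\theta\exp(-\theta r)K(r+1)^\nu\,dr\le C_0K\theta^{-\nu}.$$
If a short chain starts at $i$, the channels $e_1,\dots,e_h$ of the subsequence satisfy
$$\operatorname{dist}(i,e_1)+\sum_{l<h}\operatorname{dist}(e_l,e_{l+1})\le\gamma n.$$
The number of such channel sequences is therefore at most
$$m\exp(\theta\gamma n)\,(C_0K\theta^{-\nu})^h\le m\,(3C_0K\theta^{-\nu})^h.$$
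The number of nonincreasing sequences of $h$ times in $\{-1,\dots,t\}$ is $\binom{n+h}{h}\le(6/\eta_y)^h$.

For $h$ distinct labels, the probability that all their variables exceed $y$ is $q_y^h$. Thus the claimed bound fails at time $t$ with probability at most
$$m\big(18C_0Kq_y\gamma^\nu\eta_y^{-\nu-1}\big)^h=m2^{-h}.$$
This is summable in $t$, and the Borel–Cantelli lemma proves the claim.

Now sum the inequality $g\le g\,\mathbf 1[g>L]+\sum_{y<L}\mathbf 1[g>y]$ over the values $g=G_{e,s}$ at the labels of a short chain. Its intervals have total length $n$. For large $t$, the claim gives
$$n\le\sum_{e\in\mathcal R}\sum_{s=-1}^tG_{e,s}\mathbf 1[G_{e,s}>L]+\frac n4.$$
By the strong law of large numbers, the right side is at most $(3/4+o(1))n$. Hence, almost surely, no short chain exists for large $t$. Lemma 1 completes the proof. ∎

For power-law update intervals, this bound is nearly sharp on every connected undirected graph. Let $\mathcal B(i,r)$ be the set of nodes within distance $r$ of $i$.

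**Theorem 4** *Let the graph be undirected and connected, with $m\ge2$ and no communication delays. Let the update times be independent renewal processes started at $-1$, with intervals satisfying $\mathbb P(G\ge y)=y^{-\alpha}$ for $y\in\mathbb N$, where $\alpha>1$. Define*
$$\Gamma=\max_{i\in V,\ r\in\mathbb N_0}\frac{|\mathcal B(i,r)|^{1/(\alpha-1)}}{r+1}.$$
*There is a constant $C$, depending only on $\alpha$, such that almost surely*
$$\frac1{C\,\Gamma(\ln m)^{\alpha/(\alpha-1)}}\le\liminf_{t\to\infty}\frac{d(t)}t\le\limsup_{t\to\infty}\frac{d(t)}t\le\frac C\Gamma.\tag{13}$$

By Lemma 1, $c^{d(t)}$ is exactly the worst relative error over the maps in Assumption 1.

*Proof:* Throughout, $C$ denotes constants depending only on $\alpha$. Since $\mathbb E[G\,\mathbf 1[G>L]]\le CL^{1-\alpha}$, Theorem 3 applies with
$$\mathcal R=V,\qquad \nu=\alpha-1,\qquad K=\Gamma^{\alpha-1},\qquad L=\lceil Cm^{1/(\alpha-1)}\rceil.$$
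Here $J=\sum_{y=1}^L1/y\le C\ln m$. This proves the first inequality in (13).

For the last inequality, induction in (3) shows that each $d_i$ is nondecreasing. Hence $d_i(t)\le d_i(t+1)\le1+d_j(t)$ for $j\in N_i$. As the graph is undirected,
$$|d_i(t)-d_j(t)|\le\operatorname{dist}(i,j),\qquad d_i(t+1)\le d_i(t)+2.\tag{14}$$

Fix a ball $\mathcal B=\mathcal B(i,r)$ with $b$ nodes. Put $t_0=0$, and let $t_{k+1}$ be the first time such that every node of $\mathcal B$ updates in $[t_k,t_{k+1})$. Let $H(t)=\max\{k:t_k\le t\}$ count these epochs.

Some $j\in\mathcal B$ has no update in $[t_k,t_{k+1}-1)$, so $d_j(t_{k+1}-1)=d_j(t_k)$. By (14), $d_i(t_{k+1})\le d_i(t_k)+2r+2$. Consequently,
$$d(t)\le2(r+1)(H(t)+1).\tag{15}$$

To bound $H(t)$, let $v_j(s)$ be the first update of $j$ at or after time $s$, and put
$$Y^-(s)=\max_{j\in\mathcal B}(s-\sigma_j(s)),\qquad Y^+(s)=\max_{j\in\mathcal B}(v_j(s)-s+1).$$
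We have $Y^+\le t_{k+2}-t_k$ on $[t_k,t_{k+1})$, and $Y^-\le t_{k+2}-t_k$ on $[t_{k+1},t_{k+2})$. The sum of $1/Y^+$ over the first interval and of $1/Y^-$ over the second is therefore at least one. Summing over $k$ gives
$$H(t)-1\le\sum_{s=0}^{t-1}\Big(\frac1{Y^-(s)}+\frac1{Y^+(s)}\Big).\tag{16}$$

The age $s-\sigma_j(s)$ and the residual life $v_j(s)-s+1$ are each irreducible, aperiodic Markov chains on $\mathbb N$, with stationary law $\pi(y)=y^{-\alpha}/\mathbb EG$. Apply the ergodic theorem to their products over $j\in\mathcal B$. The time averages of $1/Y^-$ and $1/Y^+$ both converge almost surely to $\mathbb E[1/Z]$, where $Z$ is the maximum of $b$ independent samples from $\pi$.

There is $c_1>0$, depending only on $\alpha$, such that $\pi((u,\infty))\ge c_1u^{1-\alpha}$ for $u\ge1$. Since $Z\ge1$, it follows that $\mathbb P(Z\le u)\le\exp(-c_1bu^{1-\alpha})$ for every $u>0$. Thus
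$$\mathbb E[1/Z]\le\int_0^\infty\exp(-c_1bv^{\alpha-1})\,dv\le Cb^{-1/(\alpha-1)}.$$
Together with (16), this yields
$$\limsup_{t\to\infty}\frac{H(t)}t\le Cb^{-1/(\alpha-1)}\quad\text{almost surely}.\tag{17}$$
Substitute (17) into (15) and choose the ball that attains $\Gamma$. ∎

On grids, the logarithmic gap disappears except at one value of $\alpha$.

**Corollary 2** *In the setting of Theorem 4, let the graph be a $\nu$-dimensional nearest-neighbor grid of side $m^{1/\nu}$, and let $\alpha\ne\nu+1$. Almost surely, both the lower and the upper limit of $d(t)/t$ have order*
$$\begin{cases}1,&\alpha>\nu+1,\\ m^{\frac1\nu-\frac1{\alpha-1}},&1<\alpha<\nu+1,\end{cases}$$
*with constants depending only on $\alpha$ and $\nu$.*

*Proof:* The upper bounds follow from (13), since
$$\Gamma\ge\max\{1,\ m^{1/(\alpha-1)}/(\nu m^{1/\nu})\}.$$
For the lower bounds, apply Theorem 3 with $K=2^\nu$ and $L=\lceil Cm^{1/(\alpha-1)}\rceil$. If $\alpha>\nu+1$, then $J$ is bounded. Otherwise $J\le CL^{1-\alpha/(\nu+1)}$, so $J^{(\nu+1)/\nu}\le Cm^{1/(\alpha-1)-1/\nu}$. ∎

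These rates cannot be obtained from the main theorem of [6], even with a function $\lambda$ fitted to the realized schedule. To see this, take $\mathcal B=V$, so that $H(t)$ is the global epoch count. Without communication delays, (2) implies $\lambda(t)\ge c\lambda(\sigma_j(t))$ for all $j$ and all large $t$. The same inequality is required when [7, Lemma 3.3] is applied to $\varepsilon(t)$. At $t=t_{k+1}-1$, it gives
$$\lambda(t_{k+1}-1)\ge c\,\lambda(t_k-1).$$
Hence $\lambda(t)$ is at least a constant multiple of $c^{H(t)}$. By (17), these methods, like epoch counting, certify an exponent of at most $Cm^{-1/(\alpha-1)}$. The true exponent in Corollary 2 exceeds this by a factor of order $m^{\min\{1/\nu,\,1/(\alpha-1)\}}$.

**Example 3** The same orders hold for linear power control with nearest-neighbor interference. Let $f(x)=Px+g$, where $g>0$, $P_{ij}\ge c_0>0$ for $j\in N_i$, $P_{ij}=0$ otherwise, and the row sums of $P$ are at most $c$. Start from $x(0)=0$. Lemma 1 and induction in (3) give
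$$c_0^{d_i(t)}\min_jx_j^\star\le x_i^\star-x_i(t)\le c^{d_i(t)}\max_jx_j^\star.$$
Fix $c_0$ and $c$, and use the schedule of Theorem 4 on a planar grid. For $\alpha=4$, the asymptotic time per digit of accuracy is bounded independently of $m$, whereas the epoch bound is at least of order $m^{1/3}$. For $\alpha=2$, this time has order $\sqrt m$, whereas the epoch bound is at least of order $m$.

## V. CONCLUSIONS AND FUTURE DIRECTIONS

We extended the rate theorem of [6] from pointwise conditions on all links to conditions on cycles and on delay statistics. On strongly connected graphs, the circulation problem (7) gives the exact worst-case exponent under those statistics. For independent Pareto update intervals on connected undirected graphs without communication delays, the exponent is governed by the growth of balls.

Several questions remain. We have not determined the correct logarithmic factor in Theorem 4, including on grids with $\alpha=\nu+1$. Theorems 3 and 4 are asymptotic, and the time at which their rates set in may depend on the network size. Finally, Theorem 2 is sharp over the whole class of pseudo-contractions. The exact exponent of a given linear map under Assumption 2 may be larger, and we leave its determination open.
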